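# How Many Draws Does the Weighted Likelihood Bootstrap Need? A Sharp Resampling Threshold for a Normal Mean

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The weighted likelihood bootstrap of Newton and Raftery is corrected by importance resampling, although the density of its draws is unknown. We find how many draws such a correction requires for a $k$-variate normal mean with known covariance, a flat prior and $n$ observations, when $k$ is at least of order $n^{1/2}$ and of smaller order than $n^{2/3}$. A resampling rule sees the posterior and $m$ draws, and selects one of the draws. With uniform Dirichlet weights, the sharp threshold for consistency in total variation is
$$\log m=\frac{k^2}{4}\Big(\frac1n+\frac1m\Big).$$
When $k^2$ is of order $n$ this gives $m\sim k^2/(8\log k)$, whereas any diverging $m$ would suffice if the density were known. No data-independent weight distribution improves the constant $1/8$, or reduces the right-hand side by more than a factor of 2. We also study the original kernel adjustment in the large sample normal limit, with uniform or overdispersed weights and any non-random bandwidth. At best it needs $\log m\sim(k\log k)/8$. With a diverging number of draws below this threshold, its output is asymptotically singular with respect to the posterior.

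*Keywords*: BAYESIAN BOOTSTRAP; DIRICHLET WEIGHTS; HIGH DIMENSIONS; IMPORTANCE SAMPLING; LOWER BOUNDS

## 1. INTRODUCTION

This paper asks how far resampling can repair the weighted likelihood bootstrap (WLB) when there are many parameters. Newton and Raftery (1994), extending Rubin (1981), generate parameter values by maximizing randomly weighted likelihoods. They then apply sampling–importance resampling (SIR) (Rubin, 1988). The unusual feature of this step is that the target density can be evaluated while the proposal density $g$ cannot. They replace $g$ by a kernel estimate computed from the same draws.

In the discussion of that paper, Gilks raised two doubts about a large number $k$ of parameters. Of the order of $k^2$ draws would be needed to capture second moments, and the importance weights might deteriorate geometrically with $k$. We show, for the normal mean, that versions of both costs are unavoidable and that they add on the scale of $\log m$, where $m$ is the number of draws. The lower bound covers every way of selecting among the draws that uses the data only through the draws and the posterior. A simple rule attains it.

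The closest results are those of Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023), who determine the sample sizes for importance and rejection sampling with a *known* density ratio. The former show that, when the log-ratio is concentrated, $\log m$ must reach the Kullback–Leibler divergence. That corresponds to our term $k^2/4n$. For an unknown proposal, Delyon and Portier (2016) and Liu and Lee (2017) obtain upper bounds in fixed dimension. We know of no earlier sharp threshold for an unknown proposal in growing dimension. The additional term $k^2/4m$ is asymptotically $p/2m$, where $p$ is the number of free entries in a covariance matrix.

Section 2 states the two main theorems. Section 3 proves the bound for arbitrary weights by an exact calculation. For Dirichlet weights, sufficiency is proved in Section 4 and necessity in Section 5. Section 6 treats the kernel adjustment.

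## 2. THE RESAMPLING PROBLEM

Let $x_1,\dots,x_n$ be independent $N_k(\theta_0,I)$ vectors, with a flat prior on the mean. The posterior of $y=\sqrt n(\theta-\bar x)$ is $N(0,I)$, with density $\phi$. This is a favourable test case, since the model is correct, the posterior is normal and the estimator is linear.

Let $Z$ be the $n\times k$ matrix with rows $z_i=x_i-\bar x$, and let $H$ be the subspace of $R^n$ whose co-ordinates sum to 0. The columns of $Z$ are independent standard normal vectors in $H$, independent of $\bar x$. For a weight vector $w$ with positive sum, the weighted likelihood is maximized at the weighted mean $\tilde\theta$, so the standardized draw is
$$y=\sqrt n(\tilde\theta-\bar x)=Z^{\rm T}v,\qquad v_i=\sqrt n\Big(\frac{w_i}{\sum_l w_l}-\frac1n\Big).\tag{1}$$
Here $v\in H$. Uniform Dirichlet weights correspond to $w=q$, a vector of independent unit exponentials, whose sum we denote by $S$.

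Generate draws $y_1,\dots,y_m$. A *resampling rule* selects an index $J$ with probabilities $p_j(y_1,\dots,y_m,\bar x)$. It therefore knows the whole posterior, and it may compute without limit. SIR with any density estimate based on the draws is such a rule. Its error is
$$\Delta=E\,\big\|\mathcal L(y_J\mid x_1,\dots,x_n)-N(0,I)\big\|,$$
where the norm is total variation distance, with values in $[0,1]$. Equivalently, $\Delta$ is the expectation of the largest conditional bias of $\sum p_jf(y_j)$ over $0\le f\le1$.

Our limits are along sequences of $(n,k,m)$ and of rules. Put
$$D=\frac{k^2}{4}\Big(\frac1n+\frac1m\Big),$$
and consider the range
$$k\to\infty,\qquad \liminf k^2/n>0,\qquad k^3/n^2\to0.\tag{2}$$
If $k^2=o(n)$, no adjustment is needed (Section 4.1).

The following rule will attain the threshold. Call the first $m_1=\lceil m/\log m\rceil$ draws *candidates* and the other $m_0=m-m_1$ *training draws*. Select a candidate with probability proportional to
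$$r(y)=\exp\Big\{-\frac{k}{2m_0}\sum_{l>m_1}(u^{\rm T}y_l)^2\Big\},\qquad u=y/|y|.\tag{3}$$
A candidate is penalized when the training draws are widely spread in its direction.

*Theorem 1.* In the normal mean model, use independent uniform Dirichlet weight vectors, assume condition (2) and fix $\epsilon\in(0,1)$.

(a) If $\log m\le(1-\epsilon)D$, then $\liminf\Delta>0$ for every sequence of resampling rules. If also $k^2/n\to\infty$, then $\Delta\to1$.

(b) If $\log m\ge(1+\epsilon)D$, then $\Delta\to0$ for rule (3).

The second theorem limits what can be gained by changing the weights.

*Theorem 2.* In the normal mean model, let the $m$ weight vectors have positive sums and any joint distribution independent of the data. Allow the rule to see the weight vectors too, and put $\nu=\min(m,n-1)$. Suppose that $k\to\infty$, $k/n\to0$, $k/\sqrt{2n}\to\sigma\in(0,\infty]$ and
$$\limsup\frac{4\nu\log m}{k^2}\le\gamma^2,\qquad 0\le\gamma<1.$$
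Then, with $\Phi$ the standard normal distribution function,
$$\liminf\Delta\ge2\Phi\{(1-\gamma)\sigma/2\}-1.$$
If the rule also sees all the data, and so knows $g$, the statement holds with $\nu=n-1$.

Since $k^2/4\nu\ge D/2$, no such weights gain more than a factor of 2 on theorem 1. They gain nothing when $m/n$ tends to 0 or to $\infty$. In particular, if $k^2$ is of order $n$, the threshold is $m\sim k^2/(8\log k)$ and Dirichlet weights are optimal.

Theorem 2 has a consequence outside this model. Take $n=2k^2$ and let the $v_j$ be independent normal vectors in $H$ with variance $1/(n-1)$ in each direction. The draws are then $N(0,\Sigma)$ given $\Sigma=Z^{\rm T}Z/(n-1)$, and the squared Frobenius norm $\|\Sigma-I\|_F^2$ tends to $1/2$ in probability. Hence, if $m\le(1-\epsilon)k^2/(8\log k)$, no rule can resample $N(0,\Sigma)$ draws into $N(0,I)$ with error tending to 0 uniformly over $\|\Sigma-I\|_F\le1$. Normal draws of unknown covariance are the large sample form of the WLB in regular misspecified models (Lyddon *et al.*, 2019).

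Below, $c$ and $C$ are positive constants that may change between appearances. An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$.

## 3. ORIGIN OF THE ERROR: AN EXACT CALCULATION

The WLB favours directions in which the residuals happen to be widely spread, whereas the posterior ignores the residuals. To measure this, define for a pair $(Z,y)$
$$u=y/|y|,\qquad T=|Zu|^2,\qquad \omega=Zu/\sqrt T,\qquad Z_\perp=Z(I-uu^{\rm T}).$$
Call $\Xi=(u,Z_\perp,\omega,|y|/\sqrt T)$ the *shape*. The pair $(T,\Xi)$ determines $(Z,y)$.

Let $P_0$ be the law of $(Z,y)$ when $y$ is a posterior draw. Under $P_0$, the quantities $T$, $|y|$ and $(u,Z_\perp,\omega)$ are independent, and $T\sim\chi^2_{n-1}$. For every rule
$$\Delta\ge\|\mathcal L(Z,y_J)-P_0\|,\tag{4}$$
with equality if the $p_j$ do not depend on $\bar x$.

*Lemma 1.* Fix a non-zero $v\in H$, and put $\hat v=v/|v|$ and $y=Z^{\rm T}v$. Then
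$$Zu=\rho\hat v+\xi,\qquad\rho=|y|/|v|,$$
where $\rho^2\sim\chi^2_k$, $\xi$ is standard normal in $H\cap v^\perp$, and $\rho$, $\xi$ and $(u,Z_\perp)$ are independent. Consequently:

(a) if $P_V$ is the projection onto a $\nu$-dimensional subspace $V\subset H$ containing $v$, then $|P_VZu|^2\sim\chi^2_{\nu+k-1}$;

(b) $T\sim\chi^2_{n+k-2}$, independently of $\Xi$.

*Proof.* Write $Z=\hat v(Z^{\rm T}\hat v)^{\rm T}+Z'$. The vector $Z^{\rm T}\hat v=\rho u$ is standard normal and independent of $Z'$. Given $(\rho,u)$, the quantities $\xi=Z'u$ and $Z_\perp=Z'(I-uu^{\rm T})$ are independent. The law of the first is free of $(\rho,u)$, and the law of the second is free of $\rho$. This proves the decomposition and part (a). For part (b), $T=\rho^2+|\xi|^2$ is independent of $(\rho,\xi)/\sqrt T$, by the usual property of independent gamma variables. $\square$

The decomposition is the first step in the bidiagonalization of a normal matrix (Silverstein, 1985). What matters here is that the $k-1$ extra degrees of freedom do not depend on $v$. In particular, for random $v$ independent of $Z$, the variable $T$ is independent of $(v,\Xi)$.

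*Proof of theorem 2.* Condition on the weights, and take a $\nu$-dimensional subspace $V\subset H$ containing $v_1,\dots,v_m$. If the rule sees all the data, take $V=H$. The draws and the selection probabilities depend on $Z$ only through $P_VZ$. Hence
$$T_J=U_J+W,\qquad U_j=|P_VZu_j|^2,$$
where $W=|(I-P_V)Zu_J|^2$ is $\chi^2_{n-1-\nu}$. If $v_j=0$, set $U_j=T_j=\infty$.

Every finite $U_j$ is $\chi^2_d$ with $d=\nu+k-1$. We use the inequality $P\{\chi_d^2\le d-2\sqrt{dx}\}\le e^{-x}$ (Laurent and Massart, 2000). With a union bound, it gives
$$\min_jU_j\ge d-2\sqrt{d\log m}-O_p(\sqrt d).$$

The hypotheses give $\nu\log m=O(k^2)$. If $m\to\infty$ this forces $\nu=o(k^2)$, and the same holds if $m$ is bounded and $\nu\le m$. Passing to subsequences, the only other case is that of a rule that sees all the data, with $m$ bounded and $\sigma<\infty$. We treat it last.

Suppose then that $\nu=o(k^2)$. We also have $\log m=o(k)$, because $\log m=O(\log k)$ if $\nu=m$, and $\log m=O(k^2/n)$ if $\nu=n-1$. Therefore
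$$T_J\ge n-1+(1-\gamma)k+(W-EW)-o_p(k).$$
Apply inequality (4) to the event $T\le n-1+(1-\gamma)k/2$. If $\sigma<\infty$, then $\nu=o(n)$ and $(W-EW)/\sqrt{2n}$ is asymptotically standard normal. The event has limiting probability $\Phi\{(1-\gamma)\sigma/2\}$ under $P_0$, and at most $\Phi\{-(1-\gamma)\sigma/2\}$ under the rule. If $\sigma=\infty$, then $W-EW=o_p(k)$, and the two limits are 1 and 0.

In the remaining case we may take $m$ fixed, and then $\sqrt{2\log m}\le\gamma\sigma$. By lemma 1(b) and a union bound, the limiting probability of the same event under the rule is at most $m\Phi(-x-\gamma\sigma)$, where $x=(1-\gamma)\sigma/2$. Since $\Phi(-x-a)\le e^{-a^2/2}\Phi(-x)$ for $a,x\ge0$, this is again at most $\Phi(-x)$. $\square$

## 4. ATTAINING THE THRESHOLD

In this section and the next, the weights are uniform Dirichlet and condition (2) holds. Let $g_Z$ be the density of a draw given the data, and let $P_1$ be the law of $(Z,y)$ for one draw.

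### 4.1. *Accuracy of the Shape*

We first show that, asymptotically, the whole error of the WLB lies in $T$.

*Lemma 2.* The law of $(T,\Xi)$ under $P_0$ is within $o(1)$, in total variation, of the product of $\chi^2_{n-1}$ and the law of $\Xi$ under $P_1$.

*Proof.* Let $Q_d$ be obtained from $P_0$ by changing the law of $T$ to $\chi^2_d$, leaving $|y|$ and $(u,Z_\perp,\omega)$ unchanged. Let $\Lambda$ be the law of $(u,Z_\perp,\omega,|y|/\sqrt n)$ under $P_0$. If $d=n+O(k)$, then $T/n=1+o_p(k^{-1/2})$ under $Q_d$. Rescaling $N_k(0,I)$ by $1+o(k^{-1/2})$ changes it by $o(1)$ in total variation. So the law of $(T,\Xi)$ under $Q_d$ is within $o(1)$ of $\chi^2_d\otimes\Lambda$. As $P_0=Q_{n-1}$, it remains to show that the law of $\Xi$ under $P_1$ is close to $\Lambda$.

Let $L=g_Z(y)/\phi(y)=dP_1/dP_0$. Let $L_T\propto T^{(k-1)/2}$ be the ratio of the $\chi^2_{n+k-2}$ and $\chi^2_{n-1}$ densities. With $a=(n-1)/2$ and $b=(k-1)/2$,
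$$M:=E_0L_T^2=\frac{\Gamma(a+2b)\Gamma(a)}{\Gamma(a+b)^2}=\exp\{k^2/2n+o(1)\}.$$
Define probability measures $P'=L_TP_1/M$ and $Q=L_T^2P_0/M=Q_{n+2k-3}$. By lemma 1, $(v,\Xi)$ has the same law under $P'$ as under $P_1$. It therefore suffices to prove $\|P'-Q\|\to0$. Note that $dP'/dQ=L/L_T$.

Let $\mathcal G$ be the set of $v$ satisfying
$$\max|v_i|\le n^{-1/2}\log^2n,\qquad\sum|v_i|^3\le3n^{-1/2},\qquad\big||v|^2-1\big|\le n^{-1/3}.$$
Since $v_i=(q_i-\bar q)/(\bar q\sqrt n)$ and $E|q_1-1|^3<3$, its probability tends to 1. Let $L_*$ be the density with respect to $P_0$ of the part of $P_1$ on which $v\in\mathcal G$ and $|y|^2\le2k$. That event has $P'$-probability tending to 1, so $E_Q(L_*/L_T)\to1$. Also $E_Q(L_*/L_T)^2=E_0L_*^2/M$. Thus it is enough to prove
$$E_0L_*^2\le\{1+o(1)\}\exp(k^2/2n).\tag{5}$$

We express the square through independent copies $v,v'$, as in Reeves (2016). If $p$ is the normal density of $(Z^{\rm T}v,Z^{\rm T}v')$ given $v,v'$, then
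$$E_0L_*^2\le E[K;\ v,v'\in\mathcal G],\qquad K=\int_{|y|^2\le2k}\frac{p(y,y)}{\phi(y)}\,dy.$$
To justify evaluation on the diagonal, add independent $N(0,tI)$ noise to each draw and let $t\downarrow0$. Fatou's lemma applies on the left. Dominated convergence applies on the right, because the densities are at most $(2\pi|v|\delta)^{-k}$, where $\delta$ is the distance from $v'$ to the line through $v$. We check next that this bound is integrable.

The density of $v'$ on $H$ is at most $(n-1)!/n^{n/2}$. Bounding the volume of a cylinder gives $P(\delta\le x,\ |v'|\le2)\le(Cx)^{n-2}$, and hence $E[\delta^{-2k};v'\in\mathcal G]\le C^k$. Moreover $K\le C^k\delta^{-k}$ for $v\in\mathcal G$, so
$$E[K^2;\ v,v'\in\mathcal G]\le C^k.\tag{6}$$

Fix $v\in\mathcal G$, put $\eta=v^{\rm T}v'$, and let $q$ generate $v'$. Since $q/S$ is independent of $S$, we have $\eta=E(v^{\rm T}q/\sqrt n\mid q/S)$. For $|\lambda|\le n/(2\log^2n)$ and large $n$, Jensen's inequality gives
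$$Ee^{\lambda\eta}\le\prod_i(1-\lambda v_i/\sqrt n)^{-1}\le\exp\Big(\frac{\lambda^2|v|^2}{2n}+\frac{3|\lambda|^3}{n^2}\Big)\le e^{\lambda^2/n}.\tag{7}$$
Thus $P(|\eta|>1/2)\le2\exp(-cn/\log^2n)$. By inequality (6) and the Cauchy–Schwarz inequality, this event contributes $o(1)$.

When $|\eta|\le1/2$, integration over all $y$ gives
$$K\le\{(1-\eta)^2-(1-|v|^2)(1-|v'|^2)\}^{-k/2}\le\{1+o(1)\}\exp(k\eta+k\eta^2).$$
Choose $t$ with $nt/k\to\infty$ and $kt^2\to0$, as condition (2) permits. By inequality (7) with $\lambda=k$, the part $|\eta|\le t$ contributes at most $\exp\{k^2/2n+o(1)\}$. For the rest, take $\lambda=nt/8$, which eventually exceeds $2k$. The contribution is at most a constant times
$$e^{-\lambda t}Ee^{2\lambda|\eta|}\le2e^{-nt^2/16}\to0.$$
This proves inequality (5). $\square$

If $k/\sqrt{2n}\to\sigma\in(0,\infty)$, lemma 2 shows that the unadjusted WLB has error
$$\|\chi^2_{n+k-2}-\chi^2_{n-1}\|+o(1)\to2\Phi(\sigma/2)-1.$$
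Comparison with theorem 2 shows that no rule reduces this limit when $m=o(k^2/\log k)$. Discarding co-ordinates cannot increase the unadjusted error, so that error tends to 0 when $k^2=o(n)$.

We shall use an elementary bound for SIR. Suppose that the triples $(Z,y_j,r_j)$ are identically distributed and that $J$ is selected with probability proportional to $r_j>0$. Let $\bar r$ be the average of the $r_j$. Then, for $0\le f\le1$,
$$|Ef(Z,y_J)-E\{r_1f(Z,y_1)\}|\le E\{\bar r\,|1/\bar r-1|\}=E|\bar r-1|.\tag{8}$$

For example, when $k^2$ is of order $n$, lemma 2 makes $P_0$ and $P_1$ mutually contiguous. The exact weights $\phi/g_Z$ are then uniformly integrable, and their conditional means given $Z$ tend to 1 in $L^1$. By inequality (8), any $m\to\infty$ suffices when these weights are available.

### 4.2. *Proof of Theorem 1(b)*

Put $\kappa=k^2/4m_0$ and $D_0=\kappa+k^2/4n$, so that $D_0\sim D$. The hypothesis gives $m\to\infty$. It also gives $\kappa=O(\log k)$, as is seen by considering $m\le k^2$ and $m>k^2$ separately. Hence $k^3/m_0^2\to0$.

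We first average over the training draws. For non-negative variables $X$ with uniformly bounded third moments,
$$\log Ee^{-sX}=-sEX+\tfrac12s^2\,{\rm var}(X)+O(s^3),\qquad s\downarrow0.\tag{9}$$
Fix $Z$ and two points $y,y'$, and write $\tau=T/n$ and $\tau'=T'/n$. For a training draw, put
$$A=(u^{\rm T}y_l)^2=nT(\omega^{\rm T}q)^2/S^2,$$
and define $A'$ likewise. The vector $q/S$ is independent of $S$, and the unit exponential has fourth cumulant 6. For $\tau,\tau'\le2$, it follows that $EA=\tau+O(1/n)$, $EA^3\le C$ and
$${\rm cov}(A,A')=\tau\tau'\Big\{2(\omega^{\rm T}\omega')^2+6\sum\omega_i^2\omega_i'^2\Big\}+O(1/n).$$
Let $E_*$ denote expectation over the training draws given $Z$. For fixed $\beta\in[1,2]$, equation (9) gives, uniformly over $\tau,\tau'\le2$,
$$\log E_*r(y)^\beta=-\tfrac12\beta k\tau+\beta^2\kappa\tau^2\Big(1+3\sum\omega_i^4\Big)+o(1),\tag{10}$$
$$\log\frac{E_*\{r(y)r(y')\}}{E_*r(y)\,E_*r(y')}=\kappa\tau\tau'\Big\{2(\omega^{\rm T}\omega')^2+6\sum\omega_i^2\omega_i'^2\Big\}+o(1).\tag{11}$$

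Next we average over a candidate. Let $\Pi_\beta$ be the probability measure proportional to $e^{-\beta k\tau/2}P_1$. By lemma 1, its normalizing constant is $(1+\beta k/n)^{-(n+k-2)/2}$. Under $\Pi_\beta$ the shape retains its $P_1$-law and, independently,
$$T\sim\chi^2_{n+k-2}/(1+\beta k/n).$$
Under $P_1$ we have $\max|\omega_i|\le(\rho+\max|\xi_i|)/|\xi|$. Consequently the event
$$\mathcal B=\{|\tau-1|\le n^{-1/4},\ \max\omega_i^2\le n^{-1/4}\}$$
has overwhelming probability under $\Pi_\beta$.

On $\mathcal B$, the second term in equation (10) is $\beta^2\kappa+o(1)$. Elsewhere in $\{\tau\le2\}$ it is $O(\log k)$, so that region is negligible. The region $\tau>2$ is also negligible, because $r\le1$, $P_1(\tau>2)\le e^{-cn}$, and the normalizing constant is at least $e^{-2k}$. For a candidate, therefore,
$$Er^\beta=\{1+o(1)\}e^{\beta^2\kappa}(1+\beta k/n)^{-(n+k-2)/2}.$$
From now on divide $r$ by the constant $Er$, which does not alter the rule. As $k^3/n^2\to0$, we obtain
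$$Er^\beta=\exp\{\beta(\beta-1)D_0+o(1)\}.\tag{12}$$

Put $F(Z,y)=E_*r(y)$. The same estimates show that $\|FP_1-\Pi_1\|\to0$. Under $\Pi_1$, the variable $T$ is gamma with mean $n+O(1)$ and variance asymptotic to $2n$. By the local central limit theorem its law is within $o(1)$ of $\chi^2_{n-1}$. Lemma 2 now gives
$$\|FP_1-P_0\|\to0.\tag{13}$$

By inequality (8), it remains to show that the average $\bar r$ of the candidates' weights tends to 1 in $L^1$. Its conditional mean given $Z$ and the training draws is $B=\int r\,g_Z\,dy$. Compare this with
$$B'=\int(r/F)\,1_{\mathcal B}\,\phi\,dy.$$
Since $E_*(r/F)=1$, limit (13) gives $E|B-B'|\to0$ and $EB'=P_0(\mathcal B)\to1$.

The second moment of $B'$ is the expectation of the exponential of expression (11), with $y,y'$ independent standard normal vectors and both pairs restricted to $\mathcal B$. There the integrand is at most $k^C$, and $\sum\omega_i^2\omega_i'^2\le n^{-1/4}$. Also
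$$\omega^{\rm T}\omega'=u^{\rm T}Z^{\rm T}Zu'/\sqrt{TT'}.$$
This is $O(k^{-1/4})$ with overwhelming probability, because $u'$ is uniform on the sphere and the operator norm of $Z$ is at most $2\sqrt n$ with overwhelming probability. Thus $EB'^2\to1$, and $B\to1$ in $L^1$.

Finally, independent centred variables satisfy $E|\sum X_j|^\beta\le2\sum E|X_j|^\beta$ for $1\le\beta\le2$ (von Bahr and Esseen, 1965). Apply this conditionally, with $\beta=1+\epsilon/2$. By equation (12),
$$E|\bar r-B|^\beta\le8\exp\{(\beta-1)(\beta D_0-\log m_1)+o(1)\}\to0,$$
since $\log m_1\sim\log m$. $\square$

## 5. NECESSITY OF BOTH TERMS

We now prove theorem 1(a). Pass to a subsequence along which $k^2/n$ and $m/n$ converge, possibly to $\infty$. If $m/n$ tends to 0 or $\infty$, then $D\sim k^2/4\nu$, and theorem 2 applies with $\gamma^2=1-\epsilon$. Otherwise the hypothesis gives $k^2\ge cn\log n$. If $k^2/(n\log n)\to\infty$, theorem 2 applies with $\gamma=0$. We may therefore assume that
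$$c\le m/n\le C,\qquad cn\log n\le k^2\le Cn\log n,\tag{14}$$
and we must show that $\Delta\to1$. Since $\bar x$ is independent of $Z$ and the weights, we average it out of the $p_j$.

### 5.1. *A Perturbation that Preserves All the Draws*

Fix $j$. Apply lemma 1 to the $j$th draw, and write $u=u_j$ and
$$Z=Z_\perp+(\rho\hat v_j+Ra)u^{\rm T},\qquad R=|\xi|,\quad a=\xi/|\xi|.$$
Condition on $(q_j,y_j,a,Z_\perp)$. The remaining variables are $R$ and the vectors $q_l$ for $l\ne j$. Their density is proportional to
$$R^{n-3}\exp\Big(-R^2/2-\sum_{l\ne j}S_l\Big).$$
We shall increase $R$ and adjust these weight vectors so that no draw moves.

For one such vector $q=q_l$, with components $q_i$, put
$$b_i=z_i-Z^{\rm T}q/S,\qquad \Omega=\sum q_ib_ib_i^{\rm T},\qquad e_i=b_i^{\rm T}\Omega^{-1}u,\qquad\ell_i=b_i^{\rm T}\Omega^{-1}b_i.$$
Then
$$\sum q_ie_i=0,\qquad\sum q_ie_iz_i=u,\qquad\sum q_ie_i^2=u^{\rm T}\Omega^{-1}u.\tag{15}$$
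Consider the vector field defined by $\dot R=1$ and, for each $l\ne j$,
$$\dot q_i=-(a^{\rm T}q)\,q_ie_i.$$
By equations (15) it preserves $S$ and $Z^{\rm T}q$, and hence $y_l$. It preserves $y_j$ because $a\perp v_j$.

We have $\partial e_i/\partial q_i=-e_i/S-\ell_ie_i$ and $\sum b_i=-\sqrt n\,y_l$. The divergence of the $l$th block is therefore
$$d_l=-\sum a_iq_ie_i+\sqrt n\,(a^{\rm T}q)\,y_l^{\rm T}\Omega^{-1}u+(a^{\rm T}q)\sum q_ie_i\ell_i.\tag{16}$$

For large $n$, the quantities $\dot q_i$ and $\partial\dot q_i/\partial q_i$ have moments of any fixed order bounded by a power of $n$. Indeed, they are bounded by polynomials in $n$, $|q|$, $\|Z\|$ and $\|\Omega^{-1}\|$. To control the last of these, retain the $\lceil n/2\rceil$ observations with the largest $q_i$. Then $\Omega$ dominates their scatter matrix multiplied by the smallest retained weight. That weight has bounded inverse moments. The scatter matrix is Wishart, independently of $q$, and the trace of its inverse is a sum of $k$ inverse $\chi^2$-variables on $\lceil n/2\rceil-k$ degrees of freedom.

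We may thus integrate by parts. There are no boundary terms in $q$, since $\dot q_i=0$ at $q_i=0$. First, we obtain
$$E(d_l\mid Z,q_j)=0.\tag{17}$$
Second, put $\zeta_j=(R^2-n)/\sqrt{2n}$, and let $f$ be smooth with compact support in $(-\sqrt{n/2},\infty)$. Since $p_j$ is constant along the field,
$$E\Big[p_j\Big\{R\sqrt{2/n}\,f'(\zeta_j)+f(\zeta_j)\Big(\frac{n-3}{R}-R+\sum_{l\ne j}d_l\Big)\Big\}\Big]=0.\tag{18}$$
This holds initially with $p_j$ replaced by any smooth compactly supported function of the draws. So the expression in braces has conditional mean 0 given the draws, and equation (18) holds for every rule.

### 5.2. *Size of the Divergence*

Write $X\prec b$ if $|X|\le b(\log n)^C$ with overwhelming probability, for some $C$.

*Lemma 3.* Under condition (14),
$$\eta_l:=\sqrt n\,d_l-\{(a^{\rm T}q_l)^2-1\}\prec n^{-1/4}.$$

*Proof.* Here $n^{1/2}\le k\prec n^{1/2}$ for large $n$. Standard normal and exponential tail bounds give $\max q_i\prec1$ and $\|Z\|\prec\sqrt n$, together with
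$$S/n-1\prec n^{-1/2},\quad R/\sqrt n-1\prec n^{-1/2},\quad|v_j|^2-1\prec n^{-1/2},\quad\rho^2-k\prec n^{1/4}.$$
They also give $b^{\rm T}q\prec1$ for any unit vector $b\in H$ independent of $q$.

Take $\theta_0=0$, without loss of generality. Then $b_i=x_i-\tilde\theta_l$ and $\Omega=\sum q_ix_ix_i^{\rm T}-S\tilde\theta_l\tilde\theta_l^{\rm T}$. Conditioning on $q$ gives $|\tilde\theta_l|^2\prec k/n$. Bernstein's inequality on a net of the unit sphere gives $\|\sum q_i(x_ix_i^{\rm T}-I)\|\prec\sqrt{nk}$. Hence
$$\|n\Omega^{-1}-I\|\prec n^{-1/4},\qquad\max_i\big||b_i|^2/k-1\big|\prec n^{-1/4},\qquad\max_i|\ell_i-k/n|\prec n^{-3/4}.$$
By equations (15), $\sum q_ie_i^2\prec1/n$, and so $\sum q_i|e_i|\prec1$. We now take the three terms of equation (16) in turn.

For the first, use $Ra=Zu-\rho\hat v_j$, equations (15) and the Cauchy–Schwarz inequality:
$$R\sum a_iq_ie_i-1=-\rho\sum\hat v_{ji}q_ie_i\prec\sqrt{k/n}\prec n^{-1/4}.$$

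For the second, write $n\,y_l^{\rm T}\Omega^{-1}u=y_l^{\rm T}u+t^{\rm T}u$, where $t=(n\Omega^{-1}-I)y_l$. We have
$$y_l^{\rm T}u=\frac{\sqrt n}{S}(R\,a^{\rm T}q+\rho\,\hat v_j^{\rm T}q),$$
so $y_l^{\rm T}u-a^{\rm T}q\prec n^{-1/4}$. The vector $t$ satisfies $|t|\prec1$. It is a function of $(Z,q_l)$, and this pair is independent of $q_j$. Therefore
$$t^{\rm T}u=\frac{\sqrt n\;q_j^{\rm T}Zt}{S_j|y_j|}\prec k^{-1/2}\le n^{-1/4}.$$

For the third, $\sum q_ie_i\ell_i=\sum q_ie_i(\ell_i-k/n)\prec n^{-3/4}$. Multiplying equation (16) by $\sqrt n$ completes the proof. $\square$

### 5.3. *Completion of the Proof*

Put $\lambda=m/n$ and $\sigma_n=k/\sqrt{2n}$, so that $\sigma_n$ is of order $\sqrt{\log n}$. Restoring the subscript on $a$, define
$$G_j=\frac1{\sqrt{2n}}\sum_{l\ne j}\{(a_j^{\rm T}q_l)^2-1\},\qquad\varepsilon_j=\frac1{\sqrt n}\sum_{l\ne j}\eta_l.$$
Thus $\sum_{l\ne j}d_l=\sqrt2\,G_j+\varepsilon_j$.

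Given $(Z,q_j)$, the $\eta_l$ are independent and identically distributed, with mean 0 by equation (17). Lemma 3 and the polynomial moment bounds give $E\eta_l^6=O(n^{-4/3})$. The Marcinkiewicz–Zygmund inequality bounds the $b$th absolute moment of a sum of $m$ independent copies of a centred variable $X$ by $C_bm^{b/2}E|X|^b$, for $b\ge2$. Hence $E\varepsilon_j^6=O(n^{-4/3})$, and $E\max_j|\varepsilon_j|\to0$. The same inequality bounds each fixed moment of $G_j$.

Choose $\delta\in(0,1/4)$ with $(1-4\delta)^2>1-\epsilon$. Choose a smooth $f$ with $0\le f\le1$ and $|f'|\le1$, equal to 1 when $|\zeta+\sigma_n|\le2\delta\sigma_n$ and to 0 when $|\zeta+\sigma_n|\ge3\delta\sigma_n$. On its support,
$$(n-3)/R-R=-\sqrt2\,\zeta_j+o(1).$$
Summing equation (18) over $j$, and using $\sum p_j=1$, gives
$$E\{f(\zeta_J)(G_J-\zeta_J)\}=O(1).\tag{19}$$

The variables $\zeta_j$ and $G_j$ are independent. The vector $a_j$ is uniform on the unit sphere of $H\cap v_j^\perp$, so $\sum_ia_{ji}^4\le n^{-1/2}$ with overwhelming probability. Put $t=(1-4\delta)\sigma_n$. For such $a_j$, equation (9) and the $\chi^2$ moment-generating function give
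$$E[\exp\{-t(\zeta_j+G_j/\lambda)\}\mid a_j]=\exp\{\tfrac12t^2(1+1/\lambda)+o(1)\}.$$
Now $\frac12t^2(1+1/\lambda)=(1-4\delta)^2D\ge(1+c)\log m$. By Chernoff's bound and a union bound, outside an event of probability $O(m^{-c})$,
$$\zeta_j+G_j/\lambda\ge-t(1+1/\lambda)\qquad\text{for all }j.$$
The exceptional event contributes $o(1)$ to equation (19), because the $L^2$-norm of $\max|G_j|$ grows more slowly than any positive power of $m$.

Outside that event, whenever $f(\zeta_j)>0$,
$$G_j-\zeta_j=\lambda(\zeta_j+G_j/\lambda)-(1+\lambda)\zeta_j\ge(1+\lambda)\delta\sigma_n.$$
Equation (19) therefore implies $Ef(\zeta_J)\to0$.

Finally, $T_j=\rho_j^2+R_j^2$ and $\max_j|\rho_j^2-k|=o_p(k)$. Except on an event of vanishing probability, $|T_J-n|\le\delta k$ thus implies $f(\zeta_J)=1$. The event $|T-n|\le\delta k$ has probability tending to 0 under the rule and to 1 under $P_0$. Inequality (4) gives $\Delta\to1$. $\square$

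## 6. THE KERNEL ADJUSTMENT

### 6.1. *Threshold in the Normal Limit*

Newton and Raftery use weights $q_i^\alpha$ and a normal kernel whose covariance is a multiple of the inverse Hessian. Fix $k$ and $m$ in a regular, correctly specified model, and let $n\to\infty$. The standardized posterior tends to $N(0,I)$. The standardized draws tend to independent $N(0,s^2I)$ vectors, where
$$s^2=\Gamma(2\alpha+1)/\Gamma(\alpha+1)^2-1.$$
This is their theorem 2 when $\alpha=1$; see Præstgaard and Wellner (1993) for general exchangeable weights. Uniform or overdispersed weights correspond to $s\ge1$. The next result concerns this limiting form of the algorithm.

*Theorem 3.* Let $y_1,\dots,y_m$ be independent $N_k(0,s^2I)$ vectors. Let $\hat g$ be their kernel estimate with kernel $N(0,h^2I)$, and select $J$ with probability proportional to $\phi(y_j)/\hat g(y_j)$. Put $\Delta_K=\|\mathcal L(y_J)-N(0,I)\|$. Let $k,m\to\infty$ and fix $\epsilon\in(0,1/8)$.

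(a) If $\log m\le(1/8-\epsilon)k\log k$, then $\Delta_K\to1$ for all non-random sequences $s\ge1$ and $h>0$. When $s=1$, the constant $1/8$ may be replaced by $1/4$.

(b) If $\log m\ge(1/8+\epsilon)k\log k$, then $\Delta_K\to0$ for $s^2=k^{1/4+\epsilon}$ and $h=1$. If $\log m\ge(1/4+\epsilon)k\log k$, then $\Delta_K\to0$ for $s=1$ and $h^2=k^{-1/2-\epsilon}$.

When $s=1$ the unadjusted draws are exact, so in part (a) the adjustment creates the entire error.

*Proof.* Put $t_j=|y_j|^2$ and $\vartheta=h^2/(s^2+h^2)$. The weights are proportional to $r_j=e^{-t_j/2}/K_j$, where
$$K_j=1+\sum_{l\ne j}\exp(-|y_j-y_l|^2/2h^2).$$
Given $y_j$, the terms of the sum are independent and lie in $[0,1]$. The sum has mean $\mu(t_j)$, where
$$\mu(t)=(m-1)\vartheta^{k/2}\exp\{-(1-\vartheta)t/2s^2\}.$$
Since $x^b\le1-b(1-x)$ for $b,x\in[0,1]$,
$$E(1/K_j\mid y_j)\le\int_0^1e^{-\mu(1-x)}dx\le\min(1,1/\mu).\tag{20}$$
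Put $\psi(t)=e^{-t/2}/\{1+\mu(t)\}$, which is decreasing because $s\ge1$. Inequality (20) and Markov's inequality give
$$E(r_j\mid y_j)\le2\psi(t_j),\qquad P\{r_j<\psi(t_j)/k\mid y_j\}\le1/k.\tag{21}$$

For part (a), fix $A,\delta>0$ and let $\mathcal I=[k-A\sqrt k,k+A\sqrt k]$. If $s^2\ge4e\,m^{2/k}$, the bound $P(\chi_k^2\le xk)\le(ex)^{k/2}$ shows that the expected number of $t_j$ in $\mathcal I$ is at most $2^{-k/2}$. So we may suppose that $s^2<4e\,m^{2/k}$.

Let $p$ and $F$ be the density and distribution function of $s^2\chi^2_k$. The product $\psi p$ is proportional to the $\chi_k^2$ density multiplied by $b(t)=e^{-t/2s^2}/\{1+\mu(t)\}$. Either $\vartheta\ge m^{-2/k}$ or $\mu\le1$. Consequently, in both cases of part (a) and for large $k$,
$$-(\log b)'\ge\frac{\max\{\vartheta,1/(1+\mu)\}}{2s^2}\ge\frac{m^{-2/k}}{4s^2}\ge k^{-1/2+\epsilon}.\tag{22}$$

Define $t_0$ by $mF(t_0)=N$, initially with $N$ fixed. Then $t_0/s^2=k-x\sqrt k$ with $x\to\infty$. For $t\le\min(t_0,2k)$,
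$$(\log p)'(t)=\frac{k-2-t/s^2}{2t}\ge\frac{x\sqrt k-2}{4k}.$$
It follows that $mF\{\min(t_0,2k)-\delta\sqrt k\}\to0$. This remains true if $N\to\infty$ sufficiently slowly, and we now choose such an $N$. With probability tending to 1, no $t_j$ in $\mathcal I$ lies below $t_0-\delta\sqrt k$.

Put $t_*=\max\{t_0,k-(A+\delta)\sqrt k\}$. We next bound the probability of selecting a point of $\mathcal I$ above $t_*+\delta\sqrt k$, and may assume that such points exist. The $\chi_k^2$ density varies by a bounded factor between $t_*$ and $k+A\sqrt k$. By inequalities (21) and (22), the expected total weight of these points is at most
$$Cm\sqrt k\,\psi(t_*)p(t_*)\exp(-\delta k^\epsilon).$$
The number of $t_j\le t_*$ is binomial with mean $mF(t_*)\ge N\to\infty$. By inequalities (21), their total weight is at least $mF(t_*)\psi(t_*)/2k$ with probability tending to 1. Also $F(t_*)\ge p(t_*)/e$, because $(\log p)'\le1$ on $[t_*-1,t_*]$. The ratio of the two totals thus tends to 0 in probability.

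We have shown that $P(t_J\in\mathcal I,\ |t_J-t_0|>\delta\sqrt k)\to0$. The same set has $\chi_k^2$-probability at least $1-2/A^2-\delta-o(1)$. Letting $A\to\infty$ and $\delta\to0$ proves part (a).

For part (b), both choices give
$$\vartheta/s^2=o(k^{-1/2}),\qquad\mu(2k)\to\infty,\qquad(2s)^k=o(m).$$
Let $g$ be the $N(0,s^2I)$ density, and let $\phi_1$ be the $N\{0,I/(1+\vartheta/s^2)\}$ density. The latter is within $o(1)$ of $\phi$ in total variation. After multiplication by a constant, the weights are $r=(\phi_1/g)(\mu/K)$.

Given $y$, we have ${\rm var}(K)\le\mu$ and, by inequality (20), $E(\mu/K)\le1$. Hence $\mu/K\to1$ in $L^1$, uniformly over $|y|^2\le2k$. With $r^\circ=(\phi_1/g)1\{|y|^2\le2k\}$, it follows that $E|r-r^\circ|\to0$. The $r_j^\circ$ are independent, have mean $1-o(1)$ and are at most $(2s)^k$. Their average therefore tends to 1 in $L^2$, and inequality (8) completes the proof. $\square$

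### 6.2. *Interpreting the Importance Weights*

The cause of failure is the term 1 in $K_j$, which is each draw's own kernel. When it dominates, the importance weights are nearly proportional to the posterior density. The largest weights then lie at the centre of the sample whether or not the tails are covered.

This suggests an informal reading of the 18-parameter Poisson example of Newton and Raftery, in which $m=2000$ and $\alpha=0.7$. Assume the normal limit for a correct model, and the maximal smoothing bandwidth used in their other examples. Then $s^2\approx0.50$ and $h^2\approx0.54$. At a typical draw, $\mu(ks^2)\approx0.07$, so its own kernel supplies most of $\hat g$. If $\hat g$ were exactly constant, resampling would target a variance of $s^2/(1+s^2)$, about a third of the posterior variance. We have not reanalysed those data. The calculation does indicate that the central position of the large weights in their Fig. 8 need not be evidence of accuracy.

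## 7. DISCUSSION

For the normal mean, not knowing the proposal density has a precise cost. When $k^2$ is of order $n$, the required number of draws is smaller by a logarithmic factor than the number of unknown covariances. Rule (3) can succeed there although its importance weights are very noisy, since they need only be right on average over the training draws. The noise in their logarithms has variance about $k^2/2m$, and half of this is added to the usual threshold.

Earlier theory for the WLB, including the limit theorem of Lyddon *et al.* (2019) and the expansions of Pompe (2021), holds the dimension fixed. Grieve, in the discussion of Newton and Raftery (1994), observed that the WLB for a normal mean uses the sample variance where the posterior uses the known variance. The statistic $T$ measures the accumulation of that discrepancy over many dimensions.

Estimated proposals have been studied from other directions. Henmi *et al.* (2007) show that estimating the parameters of a proposal can reduce asymptotic variance. Aeckerle-Willems *et al.* (2026) bound the error when new draws are generated from an estimated proposal. Biroli and Mézard (2024) describe the breakdown of kernel estimates in high dimensions. The integration by parts in Section 5 is related to the van Trees inequality (Gill and Levit, 1995) and to the score attack of Cai *et al.* (2023). Here it is applied along a direction that depends on the selected draw, with a compensating change in the bootstrap weights.

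Our lower bounds concern total variation for the whole parameter vector, and low dimensional marginals may need far fewer draws. They do not cover procedures that move the draws, or that choose weights from the data or from earlier draws. Theorem 1 is proved only for the normal mean in the range (2). We expect the sum of a divergence and a term $p/2m$ to govern other regular problems, but have not proved this.
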